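# Optimality of Discreteness-Aware Message Passing among Polynomial-Time Algorithms under a Planted Vector Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper asks whether any efficient algorithm can reconstruct an i.i.d. discrete-valued vector from noisy i.i.d. Gaussian measurements more accurately than Bayes optimal discreteness-aware approximate message passing (DAMP). We give a polynomial-time reduction for every fixed finite alphabet, symbol distribution and measurement ratio, and almost every fixed positive noise variance. It turns any estimator that improves the limiting mean-square-error of DAMP by a constant into an algorithm for a planted vector problem with side information. That algorithm finds a vector correlated with a hidden direction in $\mathbb R^d$ from $O(d)$ noisy samples whose first two conditional moments are Gaussian, whereas known methods need about $d^{3/2}$ samples or more. Under the hypothesis that linearly many samples do not suffice in polynomial time, DAMP therefore has the smallest mean-square-error among all polynomial-time algorithms, and also the smallest symbol error rate for binary alphabets. Under the same hypothesis, the measurement ratio required for efficient noise-stable reconstruction is exactly the threshold of Bayes optimal DAMP.**

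***Index Terms*—discrete-valued vector reconstruction, approximate message passing, state evolution, average-case reduction, planted vector problem.**

## I. Introduction

Multiuser detection and overloaded multiple-input multiple-output (MIMO) detection both require the recovery of $N$ discrete symbols from $M<N$ noisy linear measurements. With unlimited computation, any positive ratio $\Delta=M/N$ suffices when the noise is small [2]. All known efficient methods that tolerate noise need a much larger ratio when the matrix is i.i.d. Gaussian.

Hayakawa and Hayashi [1] studied this ratio for general symbol distributions. Starting from sum-of-absolute-value (SOAV) optimization and approximate message passing (AMP) [3], [4], they derived soft thresholding DAMP and optimized its parameters. They also gave Bayes optimal DAMP, which never needs more measurements. For equiprobable binary symbols, however, the improvement is only from $0.5$ to about $0.48$ [5]. It is natural to ask whether a different kind of algorithm could go further. It has long been conjectured that none can; see [6].

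The evidence for this conjecture mostly concerns restricted classes of algorithms. Bayes optimal AMP cannot be beaten by first-order methods with a bounded number of iterations [7], [8], and related barriers hold for convex penalties [9]. In rank-one matrix estimation, it cannot be beaten by low-degree polynomials [10], [11].

Reductions apply to all algorithms, but have been developed for other regimes. These include sparse problems with corruptions or correlated designs [12]–[14], and MIMO detection with nearly exponential constellation size [15], whose proof is re-examined in [16]. They do not locate the error predicted by state evolution for a fixed alphabet.

In this paper, we derive that exact error from a qualitative hypothesis, which mentions neither AMP nor any threshold. The hypothesis says that a hidden direction which is invisible to first and second moments cannot be found efficiently from linearly many noisy samples. The reduction is unconditional, while the optimality statements depend on the hypothesis. Positive noise is essential, because lattice basis reduction solves the noise-free problem [17].

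The proof separates the data into two parts. After a rotation, $O(\log N)$ rows contain what message passing learns, and they can be simulated from a scalar Gaussian channel. The other rows depend on the remaining error only through their covariance. We simulate them from a subspace in which that error is planted. The condition needed for this second step turns out to be the stability condition of state evolution.

Section II states the results. Section III constructs the planted vector problem, and Section IV gives the reduction. Section V concludes the paper.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\preceq$ for the semidefinite order. Constants do not depend on $N$, and "with high probability" means with probability $1-o(1)$. Algorithms are randomized and work in the real-number model, with exact Gaussian sampling and matrix factorizations. Scalar state evolution quantities are treated as precomputed.

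## II. Problem Formulation and Main Results

### A. Bayes Optimal DAMP

We observe $A$ and

$$y=Ab+v. \tag{1}$$

Here $A\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/M)$ entries, $M=\lfloor\Delta N\rfloor$, and $v\sim\mathcal N(0,\sigma_v^2I)$. The entries of $b$ are i.i.d. on $r_1<\dots<r_L$, with $L\ge2$ and positive probabilities. The variables $A,b,v$ are independent. The symbol distribution, $\Delta>0$ and $\sigma_v>0$ are fixed.

The mean-square-error (MSE) of an estimator is $\mathrm E\|\hat b-b\|^2/N$. Its symbol error rate (SER) is the expected fraction of wrong symbols. Let $\operatorname{mmse}(s)$ and $\operatorname{ser}(s)$ be the optimal values for the scalar channel $b_1+Z/\sqrt s$, where $Z$ is standard Gaussian.

Consider Bayes optimal DAMP with its variances set by state evolution. By [4], it asymptotically sees each symbol through this channel, with $s$ obtained by iterating

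$$s\mapsto\left(\sigma_v^2+\operatorname{mmse}(s)/\Delta\right)^{-1} \tag{2}$$

from $0$. This is the recursion of [1, Sec. V]. The iterates increase to the smallest fixed point $s_*$. Thus a bounded number of iterations, each of cost $O(MN)$, comes arbitrarily close to $\operatorname{mmse}(s_*)$ and $\operatorname{ser}(s_*)$.

We call $\bar s>0$ *blocking* if

$$\sigma_v^2+\operatorname{mmse}(\bar s)/\Delta>1/\bar s. \tag{3}$$

The iteration (2) cannot pass a blocking value.

### B. Planted Vector Problem

Let $\Theta$ be a label and $\xi$ a real random variable. We call their joint law *matched* if the following hold.

1. $\mathrm E[\xi\mid\Theta]=0$ and $\mathrm E[\xi^2\mid\Theta]=1$.
2. Given $\Theta$, the variable $\xi$ is sub-Gaussian, uniformly in $\Theta$.
3. Given $\Theta$, the variable $\xi$ has an independent additive Gaussian component whose variance is bounded away from zero.

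For an unknown unit vector $u\in\mathbb R^d$, a sample is $(\Theta_n,X_n)$, where

$$X_n=\xi_nu+(I-uu^{\mathrm T})G_n. \tag{4}$$

The pairs $(\Theta_n,\xi_n)$ are i.i.d., and the $G_n$ are independent standard Gaussian vectors. If $X$ has rows $X_n^{\mathrm T}$, then the vector $(\xi_n)=Xu$ is planted in its otherwise random column space.

**Hypothesis 1.** Fix a matched law and constants $C,c>0$, and draw $u$ uniformly. For all large $d$, any given polynomial-time algorithm using $Cd$ samples has probability less than $1/2$ of returning a unit vector $\hat u$ with $|\langle\hat u,u\rangle|\ge c$.

Without labels, (4) is non-Gaussian component analysis, which includes noisy planted Boolean and sparse vectors. With labels, it includes single-index models of generative exponent at least three. To our knowledge, efficient methods for these problems need about $d^{3/2}$ samples or more. Statistical query, sum-of-squares and low-degree lower bounds support this in various cases [18]–[21]. Hypothesis 1 asks only that $O(d)$ samples be insufficient. Appendix D checks the standard low-degree criterion for every matched law.

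### C. Main Results

**Theorem 1.** Fix the model (1), a blocking value $\bar s$, and $\epsilon>0$. There are a matched law, constants $\kappa,C,c>0$, and an oracle algorithm with the following property.

Let $N$ be large and $d=\lfloor\kappa N\rfloor$. Suppose that an estimator for (1) satisfies either

$$\mathrm{MSE}\le\operatorname{mmse}(\bar s)-\epsilon,$$

or $L=2$ and $\mathrm{SER}\le\operatorname{ser}(\bar s)-\epsilon$. Then, from at most $Cd$ samples (4), the algorithm returns a unit vector with $|\langle\hat u,u\rangle|\ge c$ with probability at least $0.9$. It uses polynomially many operations and calls to the estimator.

*Proof:* See Section IV-C. ∎

**Corollary 1.** Assume Hypothesis 1, and fix the symbol distribution and $\Delta$. For Lebesgue-almost every $\sigma_v^2>0$, every polynomial-time estimator satisfies

$$\liminf_{N\to\infty}\mathrm{MSE}\ge\operatorname{mmse}(s_*).$$

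If $L=2$, it also satisfies $\liminf\mathrm{SER}\ge\operatorname{ser}(s_*)$.

*Proof:* Theorem 1 gives these bounds at every blocking $\bar s$. Indeed, a violation for infinitely many $N$ would contradict Hypothesis 1 for infinitely many $d$. Only boundedly many $N$ correspond to each $d$, and their candidates can be pooled in the selection step of Section IV-C.

The smooth function $1/s-\operatorname{mmse}(s)/\Delta$ exceeds $\sigma_v^2$ on $(0,s_*)$ and equals it at $s_*$. By Sard's theorem, almost every $\sigma_v^2$ is a regular value. The derivative at $s_*$ is then negative, so all slightly larger values are blocking. Let $\bar s\downarrow s_*$. ∎

**Corollary 2.** Let $\Delta_{\mathrm B}=\sup_{s>0}s\operatorname{mmse}(s)$.

1. If $\Delta>\Delta_{\mathrm B}$, the limiting MSE of Bayes optimal DAMP is at most $\Delta\Delta_{\mathrm B}\sigma_v^2/(\Delta-\Delta_{\mathrm B})$.
2. If $\Delta<\Delta_{\mathrm B}$ and Hypothesis 1 holds, there is $E_0>0$, independent of $\sigma_v$, such that every polynomial-time estimator has $\liminf\mathrm{MSE}\ge E_0$ for every fixed $\sigma_v>0$.

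*Proof:* The first part follows by inserting $\operatorname{mmse}(s_*)\le\Delta_{\mathrm B}/s_*$ into the fixed-point equation. For the second, take $\bar s$ with $\bar s\operatorname{mmse}(\bar s)>\Delta$. It is blocking for every $\sigma_v$, so we may take $E_0=\operatorname{mmse}(\bar s)$. ∎

**Example 1** (Uniform, equally spaced symbols). For $L=2,4,8$, the numerical thresholds in [5] give $\Delta_{\mathrm B}\approx0.48,\ 0.73,\ 0.86$. Soft thresholding DAMP needs $(L-1)/L=0.5,\ 0.75,\ 0.875$ [1]. Under Hypothesis 1, these small differences are all that any efficient noise-stable algorithm can gain.

Since the overhead in Theorem 1 is polynomial, exponential hardness of the planted vector problem would likewise imply exponential hardness of improving on DAMP.

## III. Construction of the Matched Law

We may assume $\mathrm Eb_1=0$, by subtracting the mean from $b$ and its image from $y$. In this section, $b$ denotes one symbol.

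### A. Smoothing and State Evolution

We first move a little noise into the signal. For small $\eta>0$, put

$$x=b+\sqrt\eta\,g,\qquad \sigma^2=\sigma_v^2-\eta(2+\Delta^{-1/2})^2>0,$$

where $g$ is an independent standard Gaussian variable. If $z=x+Z/\sqrt s$, Gaussian conditioning gives

$$x-\mathrm E[x\mid z]=\frac{b-\mathrm E[b\mid z]}{1+\eta s}+\zeta,\qquad \zeta\sim\mathcal N\!\left(0,\frac{\eta}{1+\eta s}\right), \tag{5}$$

with $\zeta$ independent of $(b,z)$. For $s\le\bar s$, the conditional variance of $x$ therefore lies between two positive constants. Its centered conditional moments of each order are uniformly bounded.

Define

$$\varepsilon(s)=\mathrm E\operatorname{Var}(x\mid z),\qquad f(s)=\left(\sigma^2+\varepsilon(s)/\Delta\right)^{-1}.$$

We use the identity $\varepsilon'(s)=-\mathrm E[\operatorname{Var}(x\mid z)^2]$ from [22].

By (3) and (5), $f(\bar s)<\bar s$ for all small $\eta$. By Sard's theorem, we can choose $\rho>0$ such that $\rho^2\in(f(\bar s)/\bar s,1)$ is a regular value of $f(s)/s$. The sequence

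$$s_0=0,\qquad s_{k+1}=\rho^{-2}f(s_k) \tag{6}$$

increases strictly to some $s_\infty<\bar s$ with $f'(s_\infty)<\rho^2$. In particular, it converges geometrically.

From now on,

$$z=x+Z/\sqrt{s_\infty},\qquad e=x-\mathrm E[x\mid z],\qquad \gamma=f(s_\infty).$$

### B. Labels

The reduction will rotate coordinates having the same conditional variance. We therefore add a label that makes this variance finite-valued without changing the conditional mean.

Split the noise in (5) into independent centered Gaussians, $\zeta=\zeta_1+\zeta_2$, with $\operatorname{Var}\zeta_1=\eta_1\le\frac12\operatorname{Var}\zeta$. Let $J=\pm1$ according to whether $|\zeta_1|$ is above or below its median. Then $\mathrm E[\zeta_1^2\mid J]=\eta_1+hJ$ for some $0<h<\eta_1$.

Write $\operatorname{Var}(x\mid z)=h(i+\omega)$ with $i$ an integer and $0\le\omega<1$. Using independent randomness, set

$$w=\begin{cases}h(i+1)&\text{with probability }\omega+\omega(1-\omega)J,\\ hi&\text{otherwise.}\end{cases}$$

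The conditional mean of $J$ is $1-\omega$ in the first case and $-\omega$ in the second. The sign of $\zeta_1$ remains symmetric. Hence

$$\mathrm E[e\mid z,w]=0,\qquad \mathrm E[e^2\mid z,w]=w.$$

The variable $w$ takes finitely many positive values $\bar w_1,\dots,\bar w_K$, with probabilities $\pi_1,\dots,\pi_K>0$. The law of

$$\Theta=(z,w),\qquad \xi=e/\sqrt w \tag{7}$$

is matched, with $\zeta_2$ supplying the Gaussian component.

We have $\mathrm Ew=\varepsilon(s_\infty)$ and $\mathrm Ew^2\le\mathrm E[\operatorname{Var}(x\mid z)^2]+h^2$. For small $\eta_1$, it follows that

$$\frac1\gamma=\sigma^2+\frac{\mathrm Ew}{\Delta},\qquad \lambda:=\frac{\gamma^2\mathrm Ew^2}{\Delta}\le f'(s_\infty)+\frac{\gamma^2h^2}{\Delta}<1. \tag{8}$$

## IV. Proposed Reduction

The input consists of $N$ samples from (4) and (7). Now $b,x,z,e$ denote vectors of $N$ i.i.d. copies. The reduction knows $z$, $W=\operatorname{diag}(w_1,\dots,w_N)$, and $V=W^{1/2}X$, which satisfies $Vu=e$. It does not know $b,x,e$ or $u$.

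### A. Rows Seen by Message Passing

We use an adaptive Bartlett decomposition. This is a form of the Gaussian conditioning in [4], and the use of independent Gaussian observations follows [8].

Choose $t=O(\log N)$ with $s_\infty-s_{t-2}\le1/N$, and reset $s_t=s_{t+1}=s_\infty$. Put $a_k=\sqrt{s_{k+1}-s_k}$ and $M'=M-t-1$.

Let $Y(s)=sx+\mathcal B(s)$, where $\mathcal B$ is a standard Brownian motion in $\mathbb R^N$ and $Y(s_\infty)=s_\infty z$. Given its endpoint, $Y$ is a Brownian bridge that does not depend on $x$. The reduction can therefore sample

$$o_k=\frac{Y(s_{k+1})-Y(s_k)}{a_k}=a_kx+g_k\qquad(0\le k<t).$$

Let $o_t=g_t$ be fresh standard Gaussian noise. The $g_k$ are i.i.d. standard Gaussian and independent of $(b,x)$.

Put $m_k=\mathrm E[x\mid Y(s_k)]$, so that $m_0=0$ and $x-m_t=e$. Apply Gram–Schmidt orthonormalization to $m_1-m_0,\dots,m_t-m_{t-1}$ to obtain $\psi_1,\dots,\psi_t$. This is almost surely possible, because each increment has a conditional density. Let $P_k$ project onto the orthogonal complement of $\psi_1,\dots,\psi_k$ in $\mathbb R^N$. All these quantities are known to the reduction.

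For the analysis, define

$$x^{(k)}=P_kx,\qquad S_k=\|x^{(k)}\|^2+M\sigma^2,\qquad \Sigma_k=P_k-\frac{x^{(k)}x^{(k)\mathrm T}}{S_k},$$

and $\beta_k=\langle x,\psi_k\rangle$ for $k\ge1$. Put $\bar S_k=M/f(s_k)$. Embed $\mathbb R^N$ in $\mathbb R^{N+1}$, let $\psi_0$ be minus the last coordinate vector, and set $S_{-1}=\bar S_{-1}=\beta_0=1$.

Draw independent chi variables $\chi_k$ with $M-k$ degrees of freedom, and independent standard Gaussian vectors $g'_k$. Write

$$\bar\rho=\sqrt{1-\rho^2},\qquad \alpha_k=\chi_k\beta_k/\sqrt{S_kS_{k-1}}.$$

For $0\le k\le t$, the *ideal* and *simulated* rows are

$$R_k^{\rm id}=-\chi_k\sqrt{S_k/S_{k-1}}\,\psi_k+\alpha_kx^{(k)}+\Sigma_k^{1/2}(\rho g_k+\bar\rho g'_k), \tag{9}$$

$$R_k=-\chi_k\sqrt{\bar S_k/\bar S_{k-1}}\,\psi_k+P_k(\rho o_k+\bar\rho g'_k). \tag{10}$$

The reduction can compute (10).

### B. Remaining Rows

Let $S=\|e\|^2+M\sigma^2$. The ideal law $\mathbb P_e$ of the remaining $M'\times N$ matrix has i.i.d. rows $\mathcal N(0,I-ee^{\mathrm T}/S)$. Its density is

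$$p_e(B)=\phi(B)\left(\frac{S}{M\sigma^2}\right)^{M'/2}\exp\left(-\frac{\|Be\|^2}{2M\sigma^2}\right), \tag{11}$$

where $\phi$ is the standard Gaussian density. The difficulty is that this matrix is isotropic away from $e$, whereas the rows of $V$ have unequal variances.

Group the coordinates into blocks according to $w_n=\bar w_j$. Let $N_j$ be the size of block $j$ and $\Pi_j$ its coordinate projector. For a matrix with $N$ rows, the subscript $j$ selects the rows in that block. Define

$$q_j^0=\pi_j\bar w_jN,\qquad H_B=W^{-1}-\gamma I+\frac{B^{\mathrm T}B}{M\sigma^2}.$$

The matrix $H_B$ has the form of the precision matrix in expectation-consistent and TAP approximations [23], [24].

For constants $c_0,C_0,\delta>0$ chosen in Appendix C, let $\mathcal E$ be the set of $B$ satisfying

$$c_0I\preceq H_B\preceq C_0I,\qquad |\operatorname{tr}(\Pi_jH_B^{-1})-q_j^0|\le\delta N\quad\text{for all }j. \tag{12}$$

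Put $\epsilon_0=1/(2C_0)$.

---

**Algorithm 1** Simulation of the remaining rows

**Input:** $W,V$. **Output:** $B$.

1. Draw a standard Gaussian $M'\times N$ matrix $B_0$. Abort if $B_0\notin\mathcal E$ or some $N_j<2d$.
2. Draw $F\in\mathbb R^{N\times d}$ with i.i.d. columns $\mathcal N(0,H_{B_0}^{-1}-\epsilon_0I)$, and an independent standard Gaussian matrix $Z$ of the same size.
3. Let $T_j$ be the projection of $F_j+\sqrt{\epsilon_0}Z_j$ onto the column space of $F_j$. Put $\Gamma_j=V_j^{\mathrm T}V_j$. Abort unless $\Gamma_j\succ T_j^{\mathrm T}T_j$ for all $j$.
4. Draw a uniform orthonormal $d$-frame $U_j$ orthogonal to the columns of $F_j$, and put $\tilde V_j=T_j+U_j(\Gamma_j-T_j^{\mathrm T}T_j)^{1/2}$.
5. Draw a uniform orthogonal matrix $O_j$ subject to $O_j\tilde V_j=V_j$. Return $B=B_0O^{\mathrm T}$, where $O=\operatorname{diag}(O_1,\dots,O_K)$.

---

Step 5 is possible because $\tilde V_j^{\mathrm T}\tilde V_j=\Gamma_j$. The idea is that, for every fixed $u$, the vector $\tilde Vu$ nearly follows the posterior of a Gaussian error vector given $B_0$. The rotation sends it to $e$ without knowledge of $u$. Hiding a planted subspace by rotation is related to the quiet planting of [25].

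### C. Proof of Theorem 1

Let $\mu=\mathrm E[b\mid z]$ and $D=r_L-r_1$.

---

**Algorithm 2** One trial of the reduction

1. Generate (10), and run Algorithm 1. Stack $R_0^{\mathrm T},\dots,R_t^{\mathrm T}$ above $[BP_t,\ 0]$.
2. Multiply on the left by an independent Haar orthogonal matrix and divide by $\sqrt M$. Call the result $[A,\ y']$.
3. Put $y=y'+v''$, where $v''\sim\mathcal N(0,(\sigma_v^2-\sigma^2)I-\eta AA^{\mathrm T})$. Abort if this covariance is not positive semidefinite.
4. Compute $\hat b(A,y)$. In the MSE case, clip it to $[r_1,r_L]^N$ and put $\tau=(\hat b-\mu)/D$. In the SER case, put $\tau_n=1$ if $\hat b_n=r_2$, and $\tau_n=-1$ otherwise.
5. Return the candidate $V^{\mathrm T}\tau/\|V^{\mathrm T}\tau\|$, if it is defined.

---

The *ideal experiment* is the same procedure with (9) in place of (10), and with $B$ drawn from $\mathbb P_e$.

**Lemma 1.** In the ideal experiment, the law of $(b,A,y)$ is within $o(1)$ of (1) in total variation.

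*Proof:* See Appendix A. ∎

**Lemma 2.** Given $x,o_0,\dots,o_t$, the Kullback–Leibler divergence of the ideal rows from the simulated rows has expectation $O(\log N)$.

*Proof:* See Appendix B. ∎

Let $\mathcal I$ denote the input together with all its hidden variables.

**Lemma 3.** If $\kappa$ is small enough, there is a function $\Lambda_2$ of $\mathcal I$ and the output of Algorithm 1, vanishing on abort, such that

$$0\le\Lambda_2\le N^{O(1)},\qquad \mathrm E[\Lambda_2\mid\mathcal I]\le1,\qquad \mathrm E\Lambda_2\to1.$$

Given $(b,x,z,W)$, the law of $B$ weighted by $\Lambda_2$ is bounded above by $\mathbb P_e$.

*Proof:* See Appendix C. ∎

*1) Success in the ideal experiment:* The channel from $b$ to $z$ is noisier than the scalar channel at $\bar s$. Hence $\|b-\mu\|^2/N\ge\operatorname{mmse}(\bar s)-o(1)$ with high probability. In the MSE case,

$$2D\langle\tau,b-\mu\rangle\ge\|b-\mu\|^2-\|\hat b-b\|^2.$$

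In the SER case, we may assume that $\hat b$ takes values in the alphabet. Then

$$\mathbf 1\{\hat b_n=b_n\}=\frac12+\frac{\tau_n}{D}\left(b_n-\frac{r_1+r_2}{2}\right).$$

Replacing $b_n$ by $\mu_n$ on the right gives at most the larger posterior symbol probability. The average of these probabilities is at most $1-\operatorname{ser}(\bar s)+o(1)$ with high probability.

By Lemma 1 and Markov's inequality, the estimator improves on the relevant scalar bound by $\epsilon/2$ with constant probability. In both cases, therefore, there is $c_1>0$, depending only on $\epsilon$ and $D$, such that $\langle\tau,b-\mu\rangle\ge c_1N$ with probability at least $2c_1$.

Choose $\eta\le c_1^2/8$ in Section III. Since $e-(b-\mu)=\sqrt\eta\,(g-\mathrm E[g\mid z])$, its squared norm is at most $2\eta N$ with high probability. Also, $\|\tau\|\le\sqrt N$. Thus

$$\mathcal S=\{\langle\tau,e\rangle\ge c_1N/2\}$$

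has ideal probability at least $c_1$.

*2) Change of measure:* Let $\Lambda_1$ be the likelihood ratio of the ideal rows to the simulated rows, set to zero when it exceeds $N^{C_1}$. Under the ideal law, the expected positive part of the log-likelihood ratio is at most the divergence plus one. Lemma 2 and Markov's inequality give $\mathrm E\Lambda_1\ge1-c_1/4$ for large $C_1$.

Given $\mathcal I$, the two parts of the simulation are independent. Hence $\Lambda=\Lambda_1\Lambda_2$ satisfies $\mathrm E[\Lambda\mid\mathcal I]\le1$ and $\mathrm E\Lambda\ge1-c_1/4-o(1)$. The weighted law of $(b,x,z,A,y)$ is bounded above by its ideal law. Consequently,

$$\mathrm E[\Lambda\mathbf 1_{\mathcal S}]\ge c_1/2.$$

With probability at least $c_1/4$ over the input, we then have $\mathrm E[\Lambda\mathbf 1_{\mathcal S}\mid\mathcal I]\ge c_1/4$. Since $\Lambda\le N^{O(1)}$, such inputs satisfy $\Pr(\mathcal S\mid\mathcal I)\ge N^{-C_2}$.

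*3) Repetition:* With high probability, $\|V\|\le C_3\sqrt N$. On this event and $\mathcal S$, the overlap of the candidate with $u$ is

$$\frac{\langle\tau,e\rangle}{\|V^{\mathrm T}\tau\|}\ge\frac{c_1}{2C_3}=:2c.$$

Run $N^{C_2+1}$ trials on each of a sufficiently large constant number of independent input batches. With probability at least $0.95$, the resulting list contains a vector of overlap at least $2c$.

*4) Selection:* Given the label, $\xi$ has an independent nonconstant discrete summand. It is therefore non-Gaussian by Cramér's decomposition theorem. The Gaussian law is determined by its moments, so there are a Hermite polynomial $\mathrm{He}_k$ and a rectangle $\mathcal R$ of labels with

$$a:=\mathrm E[\mathbf 1_{\mathcal R}(\Theta)\mathrm{He}_k(\xi)]\ne0,\qquad k\ge3.$$

For any fixed unit vector $u'$, a fresh sample satisfies

$$\mathrm E[\mathbf 1_{\mathcal R}(\Theta_n)\mathrm{He}_k(\langle X_n,u'\rangle)]=a\langle u,u'\rangle^k,$$

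with uniformly bounded variance. Median-of-means estimation from $d$ fresh samples achieves any fixed accuracy with failure probability $e^{-\Omega(d)}$. A union bound covers the whole list. The candidate with the largest absolute estimate then has absolute overlap at least $c$. This proves Theorem 1. ∎

## V. Conclusion

We have reduced a planted vector problem with linearly many samples to the task of passing a blocking point of state evolution. Under Hypothesis 1, this determines the measurement threshold for efficient noise-stable reconstruction of every fixed discrete source from i.i.d. Gaussian measurements. It also determines the optimal polynomial-time MSE at almost every positive noise level.

The matched law used here has labels and depends on the reconstruction problem. It remains open whether one unlabeled problem, or a worst-case assumption, would suffice. Exact SER optimality for more than two symbols also remains open.

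## Appendix A: Proof of Lemma 1

Let $G$ have $n$ i.i.d. $\mathcal N(0,\Sigma)$ rows, and let $a^{\mathrm T}\Sigma a>0$. Rotating $Ga$ onto the first axis shows that $G^{\mathrm T}G$ has the law of $RR^{\mathrm T}+G'^{\mathrm T}G'$, where

$$R=\chi\frac{\Sigma a}{\sqrt{a^{\mathrm T}\Sigma a}}+\mathcal N(0,\Sigma'),\qquad \Sigma'=\Sigma-\frac{\Sigma aa^{\mathrm T}\Sigma}{a^{\mathrm T}\Sigma a}. \tag{13}$$

Here $\chi$ has $n$ degrees of freedom, $G'$ has $n-1$ i.i.d. $\mathcal N(0,\Sigma')$ rows, and the three random terms are independent.

Condition on $(b,x)$, and consider $G=\sqrt M[A,\ Ax+v']$ with $v'\sim\mathcal N(0,\sigma^2I)$. Taking $a=-\psi_0$ in (13) gives (9) for $k=0$, with $\Sigma'=\Sigma_0$.

For $k\ge1$, take $\Sigma=\Sigma_{k-1}$ and $a=-\psi_k$. Since $x^{(k-1)}=x^{(k)}+\beta_k\psi_k$,

$$a^{\mathrm T}\Sigma a=\frac{S_k}{S_{k-1}},\qquad \Sigma a=\frac{\beta_kx^{(k)}-S_k\psi_k}{S_{k-1}},\qquad \Sigma'=\Sigma_k.$$

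This again gives (9). The direction $\psi_k$ depends only on $o_0,\dots,o_{k-1}$, whereas $\chi_k$ and $\rho g_k+\bar\rho g'_k$ are fresh.

By backward induction, the rows (9), followed by $M'$ independent $\mathcal N(0,\Sigma_t)$ rows, have a Gram matrix distributed as $G^{\mathrm T}G$. The Haar rotation then gives the law of $G$ itself.

The rows of $BP_t$ instead have covariance $P_t-x^{(t)}x^{(t)\mathrm T}/S$, because $P_te=x^{(t)}$. Put $\iota=S-S_t=\|(I-P_t)e\|^2$. Given the path $Y$, the entries of $e$ are independent and centered, with bounded variances. Hence $\mathrm E\iota=O(t)$.

The two covariances differ in one direction, with variance ratio $1+O(\iota/N)$. On the high-probability event $\iota\le N^{1/4}$, their divergence over all $M'$ rows is $O(\iota^2/N)=o(1)$. Pinsker's inequality applies.

Finally, $\|A\|\le2+\Delta^{-1/2}$ with high probability, so Step 3 does not abort. Given $(A,b)$, the total noise $\sqrt\eta Ag+v'+v''$ is $\mathcal N(0,\sigma_v^2I)$. ∎

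## Appendix B: Proof of Lemma 2

Write $O_*(a)$ for a random quantity whose $L^p$ norm is at most $C_pa$ for every fixed $p$, uniformly in $k\le t$. For $k\ge1$, put

$$\nu_k=\varepsilon(s_{k-1})-\varepsilon(s_k),\qquad \delta_k=\frac{m_k-m_{k-1}}{\sqrt{N\nu_k}}.$$

The derivative of the posterior mean with respect to $Y$ is the posterior variance, which is bounded by (5). Given the past, each coordinate of $m_k-m_{k-1}$ therefore has $L^p$ norm $O(a_{k-1})$. The formula for $\varepsilon'$ gives $\nu_k\ge ca_{k-1}^2$.

It follows that, given the past, the coordinate pairs of $(x-m_{k-1},\sqrt N\delta_k)$ are independent and centered, with uniformly bounded moments. Rosenthal's inequality, applied along $\psi_1,\dots,\psi_{k-1}$, yields

$$\|(I-P_{k-1})(x-m_{k-1})\|=O_*(\sqrt t),\qquad \|(I-P_{k-1})\delta_k\|=O_*(\sqrt{t/N}).$$

The first estimate also holds with $k-1=t$. Unconditionally, the coordinates are i.i.d., so

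$$\begin{aligned}
\|\delta_k\|^2&=1+O_*(N^{-1/2}),\\
\langle x-m_{k-1},\delta_k\rangle&=\sqrt{N\nu_k}+O_*(1),\\
\|x-m_k\|^2&=N\varepsilon(s_k)+O_*(\sqrt N).
\end{aligned}$$

We have $P_km_k=0$, $|\beta_k|\le\|x\|$, and

$$\beta_k\|P_{k-1}\delta_k\|=\langle x-m_{k-1},P_{k-1}\delta_k\rangle.$$

Therefore

$$\beta_k=\sqrt{N\nu_k}+O_*(1),\qquad S_k=\bar S_k+O_*(\sqrt N).$$

Moreover, $S_k\ge M\sigma^2$, $\chi_k=\sqrt M+O_*(1)$, and $1/f(s_{k-1})-1/f(s_k)=\nu_k/\Delta$. With the convention $f(s_{-1})=0$, we obtain

$$\alpha_k=\sqrt{f(s_k)-f(s_{k-1})}+O_*(N^{-1/2})=\rho a_k+O_*(N^{-1/2}). \tag{14}$$

For $k=0$, the first equality follows directly from $\alpha_0=\chi_0/\sqrt{S_0}$. The second equality follows from (6) when $k\le t-2$. For the last two indices, both main terms are $O(N^{-1/2})$.

Given $x,o_0,\dots,o_t$, the rows are independent in both experiments. Their coefficients along $\psi_k$ are scaled chi variables. The ratio of their squared scales is $\theta=1+O_*(N^{-1/2})$, with $1/\theta=O_*(1)$. The corresponding divergence is

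$$\frac{M-k}{2}(\theta-1-\log\theta)\le\frac{M(\theta-1)^2}{2\theta}=O_*(1).$$

Given that coefficient, the remaining components are Gaussian on the range of $P_k$. Their covariances are $\bar\rho^2\Sigma_k$ and $\bar\rho^2P_k$, which contribute at most $\frac12\log(S_k/(M\sigma^2))=O_*(1)$. Their means differ by

$$(\alpha_k-\rho a_k)x^{(k)}+\rho(\Sigma_k^{1/2}-P_k)g_k.$$

The first term has norm $O_*(1)$ by (14). So does the second, because $\Sigma_k^{1/2}-P_k$ has rank one, has norm at most one, and is independent of $g_k$.

Each row thus contributes $O(1)$ in expectation. There are $O(\log N)$ rows. ∎

## Appendix C: Proof of Lemma 3

For $a\in\mathbb R^N$, write $q_j(a)=\|\Pi_ja\|^2$, and put $q=q(e)$. By Chebyshev's inequality, with high probability

$$|N_j-\pi_jN|\le\sqrt{N\log N},\qquad |q_j-q_j^0|\le\sqrt{N\log N}\quad\text{for all }j. \tag{15}$$

We condition on labels satisfying the first bound, and call $q$ *typical* if it satisfies the second. Let $\mathcal O$ be the group of block-diagonal orthogonal matrices. It acts by $(B,e)\mapsto(BO^{\mathrm T},Oe)$.

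### A. Probability of $\mathcal E$

Let $B$ be standard Gaussian. Gordon's inequality [26] states that, for a compact subset $\mathcal K$ of the unit sphere,

$$\min_{a\in\mathcal K}\|Ba\|\ge\sqrt{M'-1}-\mathrm E\max_{a\in\mathcal K}\langle g,a\rangle-r$$

with probability at least $1-e^{-r^2/2}$. Apply it to sets with prescribed block norms $y_j=\|\Pi_ja\|$. A net over these $K$ numbers and the bound $\|B\|=O(\sqrt N)$ make the estimate uniform.

Put $\ell_j=\sqrt{\pi_j/\Delta}$. With high probability, all unit vectors $a$ satisfy

$$\begin{aligned}
a^{\mathrm T}H_Ba&\ge\sum_j\frac{y_j^2}{\bar w_j}-\gamma+\frac{(1-\sum_j\ell_jy_j)_+^2}{\sigma^2}-o(1)\\
&\ge\sum_j\frac{(y_j-\gamma\ell_j\bar w_j)^2}{\bar w_j}-o(1)\\
&\ge\frac{(1-\sqrt\lambda)^2}{\max_j\bar w_j}-o(1).
\end{aligned}$$

The second line uses $r_+^2/\sigma^2\ge2\gamma r-\gamma^2\sigma^2$ and (8). The third uses $\sum_j(\gamma\ell_j\bar w_j)^2=\lambda$. Together with $\|B\|=O(\sqrt N)$, this determines $c_0$ and $C_0$.

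For the traces, we use the following case of [27, Theorem 1]. For fixed $\omega<0$,

$$\frac1N\operatorname{tr}\left[\Pi_j\left(W^{-1}+\frac{B^{\mathrm T}B}{M\sigma^2}-\omega I\right)^{-1}\right]\longrightarrow\frac{\pi_j}{\bar w_j^{-1}+r} \tag{16}$$

in probability, where $r>0$ solves

$$\omega=\Upsilon(r)-r,\qquad \Upsilon(r)=\left(\sigma^2+\frac1\Delta\sum_j\frac{\pi_j}{\bar w_j^{-1}+r}\right)^{-1}.$$

The function $\Upsilon$ is concave, being a multiple of a weighted harmonic mean of positive affine functions. It satisfies $\Upsilon(0)=\gamma$ and $\Upsilon'(0)=\lambda<1$. Hence $r$ is an analytic function of $\omega$ near $(-\infty,\gamma]$, and $r=0$ at $\omega=\gamma$.

The spectral lower bound and Vitali's theorem extend (16) to $\omega=\gamma$, where the limit is $\pi_j\bar w_j$. Thus $\Pr(\mathcal E)\to1$ for every fixed $\delta>0$.

### B. Normalizing Constant

For $B\in\mathcal E$, let

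$$n_B(a)=\mathcal Z_B^{-1}\exp(-a^{\mathrm T}H_Ba/2)$$

be the density of $\mathcal N(0,H_B^{-1})$. The image of Lebesgue measure under $a\mapsto q(a)$ has density $\operatorname{vol}(q)\propto\prod_jq_j^{N_j/2-1}$. Define

$$\mathcal F(q)=\operatorname{vol}(q)\exp\left(-\frac12\sum_j(\bar w_j^{-1}-\gamma)q_j\right)\left(1+\frac{\sum_jq_j}{M\sigma^2}\right)^{-M'/2}.$$

By (11),

$$\phi(B)\operatorname{vol}(q)\,n_B(e)=\frac{\mathcal F(q)}{\mathcal Z_B}\,p_e(B). \tag{17}$$

By (8) and (15), the gradient of $\log\mathcal F$ at $q^0$ is $O(\sqrt{\log N/N})$. Its Hessian there is

$$\frac1{2N}\left[-\operatorname{diag}\left(\frac1{\pi_j\bar w_j^2}\right)+\frac{\gamma^2}{\Delta}\mathbf 1\mathbf 1^{\mathrm T}+o(1)\right].$$

The limiting matrix in brackets is negative definite because $\lambda<1$. Choose $\delta<\epsilon_0\min_j\pi_j/4$ so small that this remains uniformly true on

$$\mathcal Q=\{q:\|q-q^0\|_\infty\le2\delta N\}.$$

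Then $\mathcal F\le N^{O(1)}\mathcal F(q^0)$ on $\mathcal Q$, and $\mathcal F(q)\ge N^{-O(1)}\mathcal F(q^0)$ for typical $q$.

For $B\in\mathcal E$, Chebyshev's inequality shows that $n_B$ gives mass at least $1/2$ to $\{a:q(a)\in\mathcal Q\}$. Integrating over standard Gaussian $B$ gives

$$\mathrm E[\mathcal Z_B\mathbf 1_{\mathcal E}]\le2\int_{\mathcal Q}\mathcal F(q)\,dq\le N^{O(1)}\mathcal F(q^0).$$

By Markov's inequality, there is an $\mathcal O$-invariant set $\mathcal E'\subset\mathcal E$, of Gaussian probability $1-o(1)$, on which

$$p_e(B)\le N^{O(1)}\phi(B)\operatorname{vol}(q)\,n_B(e)\qquad\text{for all typical }q. \tag{18}$$

### C. Transfer to $\mathbb P_e$

We next show that $\mathbb P_e(\mathcal E')\to1$ for typical $q$. By invariance, we may average $e$ uniformly over the product of spheres with squared radii $q_j$.

A Gaussian integral, as in [28], shows that the likelihood ratio of this mixture to $\phi$ has second moment

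$$\mathrm E\left[1-\Big(\sum_j\theta_j\omega_j\Big)^2\right]^{-M'/2}. \tag{19}$$

Here $\theta_j=q_j/S$, and the $\omega_j\in[-1,1]$ are independent with densities proportional to $(1-\omega_j^2)^{(N_j-3)/2}$.

We have $\sum_j\theta_j\le1$ and $M'\sum_j\theta_j^2/N_j\to\lambda$. Fix $\lambda'\in(\lambda,1)$. For large $N$, the Jensen and Cauchy–Schwarz inequalities give, for all $k\ge1$,

$$M'\Big(\sum_j\theta_j\omega_j\Big)^{2k}\le M'\Big(\sum_j\theta_j|\omega_j|^k\Big)^2\le\lambda'\sum_jN_j\omega_j^{2k}.$$

Summing the power series of the logarithm bounds (19) by

$$\prod_j\mathrm E(1-\omega_j^2)^{-\lambda'N_j/2}\longrightarrow(1-\lambda')^{-K/2}.$$

The Cauchy–Schwarz inequality now gives $\mathbb P_e(\mathcal E')\to1$.

### D. Law of the Output

In an orthonormal basis starting with $u$, the first column of $V_j$ is block $j$ of $e$. The other columns are independent Gaussians of variance $\bar w_j$. Thus $\Gamma_j=q_j^0(I+O(\sqrt\kappa))$ in operator norm with high probability. For small $\kappa$,

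$$\Gamma_j\succeq(q_j^0-\delta N)I\quad\text{for all }j. \tag{20}$$

Let $\mathcal G$ be the event that $\|T_j\|^2<q_j^0-\delta N$ for all $j$. Under (20), it prevents an abort in Step 3. For every $B_0\in\mathcal E$, the usual Gaussian operator norm bounds give

$$\|T_j\|\le\sqrt{q_j^0+\delta N-\epsilon_0N_j}+2\sqrt{d/c_0}+3\sqrt{\epsilon_0d}$$

except with probability $e^{-\Omega(d)}$. By the choice of $\delta$, a sufficiently small $\kappa$ therefore ensures

$$\Pr(\mathcal G^c\mid B_0)\le e^{-\Omega(N)}. \tag{21}$$

Condition on $e$ and on $\Gamma=(\Gamma_j)$ satisfying (20). We compare

$$\tilde e=\tilde Vu\qquad\text{with}\qquad e^\circ=(F+\sqrt{\epsilon_0}Z)u.$$

Given $B_0$, the vector $e^\circ$ has density $n_{B_0}$. Given $(B_0,F,T)$, block $j$ of either vector equals $T_ju$ plus a vector with uniform direction orthogonal to the columns of $F_j$. The squared length of the added vector is $q_j-\|T_ju\|^2$ for $\tilde e$. For $e^\circ$, it is an independent $\epsilon_0\chi^2_{N_j-d}$ variable.

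For large $N$, the density of this last variable is positive on $(0,\infty)$ and at most one. Disintegrate the law of $e^\circ$ with respect to $q(e^\circ)$. For almost every $q$, it follows that $(B_0,\tilde e)$, restricted to runs that do not abort, has a density with respect to Lebesgue measure times uniform measure on the product of spheres. This density is at least

$$\mathcal D(B,a)=\mathbf 1_{\mathcal E}(B)\,\phi(B)\operatorname{vol}(q)\,n_B(a)\,k(B,a),$$

where $k(B,a)=\Pr(\mathcal G\mid B_0=B,e^\circ=a)$. Both $\mathcal D$ and $k$ are $\mathcal O$-invariant.

Given $(e,\Gamma)$, the matrix $V$ is uniform on a single orbit of the stabilizer of $e$ in $\mathcal O$. After averaging over $V$, the rotation in Step 5 is therefore uniform subject to $O\tilde e=e$. The output has a subprobability density satisfying

$$Q(B\mid e,\Gamma)\ge\mathcal D(B,e). \tag{22}$$

We take a version of $Q$ that is invariant under this stabilizer.

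It remains to control $k$. Given the labels, $q$ has a density bounded by one for large $N$, because $e$ contains the independent Gaussian summand $\zeta_2$. Integrating (18) over $q$ and using invariance and (21), we obtain, for $B\sim\mathbb P_e$,

$$\Pr\{q\text{ typical},\ B\in\mathcal E',\ k(B,e)<1/2\}\le N^{O(1)}e^{-\Omega(N)}. \tag{23}$$

Define

$$\Lambda_2=\frac{p_e(B)}{Q(B\mid e,\Gamma)}$$

when (15) and (20) hold, $B\in\mathcal E'$, and $k(B,e)\ge1/2$. Set it to zero otherwise.

Equations (18) and (22) give $\Lambda_2\le N^{O(1)}$. Given $(e,\Gamma)$, the weighted law of $B$ is a restriction of $\mathbb P_e$. Its average mass tends to one by Part C and (23). Conditioning also on $b$ and $x$ changes nothing, since $V$ depends on them only through $e$ and the labels.

Finally, Algorithm 1 is equivariant under $\mathcal O$, and $\Lambda_2$ is invariant under the stabilizer of $e$. Hence $\mathrm E[\Lambda_2\mid\mathcal I]$ is constant on the orbit of $V$. It equals its average over that orbit, which is at most one. ∎

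## Appendix D: Low-Degree Evidence for Hypothesis 1

This standard calculation, similar to those in [20], [21], is not used in the proofs above. Compare $n\le Cd$ samples (4) with the null model in which each $X_n$ is standard Gaussian and independent of its label. Put

$$\lambda_k=\frac1{k!}\mathrm E\left[\mathrm E[\mathrm{He}_k(\xi)\mid\Theta]^2\right].$$

For a matched law, $\lambda_1=\lambda_2=0$. Sub-Gaussianity gives $\lambda_k\le K_0^k$ for a constant $K_0$.

Project the likelihood ratio onto polynomials of degree at most $D_0$ in $X$, with arbitrary dependence on the labels. By Hermite expansion, the squared norm of the projection is

$$\sum_{j\le D_0}\upsilon_j\,\mathrm E\langle u,u'\rangle^j.$$

Here $u'$ is an independent copy of $u$, and $\upsilon_j$ is the coefficient of $r^j$ in $(1+\sum_{k\ge3}\lambda_kr^k)^n$.

Evaluate this series at $r=2\sqrt{j/d}$, and use $\mathrm E\langle u,u'\rangle^j\le(j/d)^{j/2}$. For $1\le j\le c'd$ with $c'$ small, the $j$th term is at most

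$$2^{-j}\exp\left(16CK_0^3\,j\sqrt{j/d}\right)\le(2/3)^j.$$

The low-degree likelihood ratio thus stays bounded up to a degree linear in $d$.
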